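# Exact minimax constants for the derivatives of a regression function in the sparse zone

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of the $m$-th derivative, $m\ge1$, of a regression function under $\mathbb L^q$ loss, $q<\infty$. The derivative is bounded and lies in a Sobolev–Slobodeckij ball of smoothness $s$ and integrability $p$. In the sparse zone $q(2m+1)>p(2s+2m+1)$, for $s\neq1/p$, we determine the minimax risk up to a factor $1+o(1)$, in terms of the best constant of a Gagliardo–Nirenberg inequality. The lower bound holds for Gaussian noise and a known continuous design density. The matching estimator needs only a lower bound on the design density and an upper bound on the noise variance. Adaptation to the smoothness preserves the constant when $s<1/p$, and cannot preserve it when $s>1/p$.

**AMS 2000 subject classifications:** 62G08, 62G20, 62C20.

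**Keywords and phrases:** Nonparametric regression, Derivative estimation, Exact constants, Besov balls, Block thresholding.

## 1. Introduction

Suppose that we observe

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n.\tag{1.1}$$

The $X_i$ are i.i.d. with density $g$ on $[0,1]$. The $\xi_i$ are i.i.d., centered and independent of the design. The target is $f^{(m)}$ for a fixed $m\ge1$.

Chesneau (2014) studies this problem under the mean integrated squared error (MISE). He assumes that the noise has finite variance, that $g\ge c_2>0$, that $|f^{(m)}|\le C_1$, and that $f^{(m)}$ lies in a Besov ball $B^s_{p,r}$. For known $g$, his hard thresholding estimator has the rate $(\ln n/n)^{2s/(2s+2m+1)}$ when $p\ge2$ or $s>(2m+1)/p$. For the other values of $s$, and for unknown $g$, he gives linear estimators with slower rates. We ask what the smallest possible risk is under these assumptions when $p<2$ and $s<(2m+1)(1/p-1/2)$. This range is the *sparse zone*.

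The orders of magnitude in this zone are understood. For $s>1/p$ they go back to Nemirovski (1985); see also Donoho *et al.* (1995) and Johnstone and Paul (2014). For $s<1/p$, boundedness of the target produces another rate, found in density estimation and deconvolution by Goldenshluger and Lepski (2014) and Lepski and Willer (2017, 2019). Recent regression results, such as DeVore *et al.* (2025) and Liautaud *et al.* (2026), also concern orders of magnitude.

Exact constants are known in other situations. These include quadratic loss on ellipsoids (Pinsker (1980)), sup-norm loss (Korostelev (1993), Donoho (1994), Tsybakov (1998), Bertin (2004)), and sequence-space bodies on which the problem separates by coordinates (Donoho and Johnstone (1994, 1998)). We know of no exact constant for an integrated loss over Sobolev classes in the sparse zone. There, neither the Sobolev constraint nor the bound on $f^{(m)}$ is a coordinatewise condition.

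This note finds that constant, for all $\mathbb L^q$ losses with $q<\infty$. For example, let $s<\min\{1/p,(2m+1)(1/p-1/2)\}$, let the Slobodeckij seminorm of $f^{(m)}$ be at most $M$, and let $\mathbb E(\xi_1^2)\le\sigma^2$. Then the minimax MISE is asymptotically equivalent to

$$K_*\,M^p\,C_1^{\,2-p-\frac{2sp}{2m+1}}\left(\frac{2sp\,\sigma^2}{(2m+1)c_2}\,\frac{\ln n}{n}\right)^{\frac{sp}{2m+1}},$$

where $K_*$ is the best constant in an interpolation inequality with three factors. One estimator attains this value for all such $(s,p,M,C_1)$, without knowing $g$ or the noise law. For $s>1/p$ in the sparse zone, the constant comes from the usual Gagliardo–Nirenberg inequality, and adaptation has a price.

Section 2 introduces the projections and function classes. Section 3 states the results and Section 4 proves them. The Appendix lists the classical facts that we use.

## 2. Preliminaries

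Fix $s>0$ and $1\le p<q<\infty$. Set $\beta=m+s$ and $D=\lceil\beta\rceil-1$. The norm of $\mathbb L^r(I)$ is written $\|\cdot\|_{r,I}$.

### 2.1. Multiwavelet projections

For an interval $I$, let $\Pi_I$ be the orthogonal projection of $\mathbb L^2(I)$ onto the polynomials of degree at most $D$. Let $\mathcal D_j$ be the partition of $[0,1]$ into intervals of length $2^{-j}$, and let $P_j$ act as $\Pi_B$ on each $B\in\mathcal D_j$. For $B\in\mathcal D_j$, put

$$\Delta_B=\mathbf 1_B(P_{j+1}-P_j).$$

This is the projection onto the multiwavelets of Alpert (1993) attached to $B$. Piecewise polynomials are always differentiated piece by piece.

### 2.2. Sobolev–Slobodeckij balls

An exact constant requires a specific norm. We set $|u|_I=\|u^{(\beta)}\|_{p,I}$ if $\beta$ is an integer, and otherwise

$$|u|_I=\left(\int_I\int_I\frac{|u^{(D)}(x)-u^{(D)}(y)|^p}{|x-y|^{1+(\beta-D)p}}\,dx\,dy\right)^{1/p}.$$

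This is the usual seminorm of $W^{\beta,p}(I)$. For non-integer $s$, it is finite exactly when $u^{(m)}\in B^s_{p,p}(I)$. It vanishes on polynomials of degree at most $D$. For disjoint intervals $J\subseteq I$,

$$\sum_J|u|_J^p\le|u|_I^p.\tag{2.1}$$

We write $\mathcal W(I)=W^{\beta,p}(I)\cap W^{m,\infty}(I)$ and

$$\omega_I(v)=\tfrac12\big(\operatorname{ess\,sup}_I v-\operatorname{ess\,inf}_I v\big).$$

## 3. Results

### 3.1. Assumptions

Fix $M,C_1,\sigma>0$ and $c_2\in(0,1]$. Let $\mathcal F$ be the set of $f\in\mathcal W([0,1])$ satisfying:

- **(K1)** $f^{(k)}(0)=f^{(k)}(1)=0$ for $0\le k<m$.
- **(K2)** $\|f^{(m)}\|_\infty\le C_1$ and $|f|_{[0,1]}\le M$.

The design and the noise satisfy:

- **(K3)** $g\ge c_2$, $\mathbb E(\xi_1)=0$ and $\mathbb E(\xi_1^2)\le\sigma^2$.

The parameters satisfy:

- **(S)** $q(2m+1)>p(2\beta+1)$, and one of the following holds.
  - *Case I:* $s<1/p$.
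  - *Case II:* $s>1/p$, or else $s=p=1$ and $C_1\ge M/2$.

Put $\mu=\beta+1/2-1/p$ and define the following exponents.

| | $a_1$ | $a_2$ | $a_3$ | $\gamma$ | $\mu_*$ |
|---|---|---|---|---|---|
| Case I | $2sp/(2m+1)$ | $p$ | $q-p-a_1$ | $sp/(2m+1)$ | $m+1/2$ |
| Case II | $(q(s-1/p)+1)/\mu$ | $q-a_1$ | $0$ | $1/(2\mu)$ | $\mu$ |

Let $K_*$ be the smallest constant such that

$$\|u^{(m)}\|_q^q\le K_*\,\|u\|_2^{a_1}\,|u|_{\mathbb R}^{a_2}\,\omega_{\mathbb R}(u^{(m)})^{a_3}\qquad\text{for all }u\in C_c^\infty(\mathbb R).\tag{3.1}$$

It depends only on $(m,s,p,q)$, and it is finite by Lemma 4.1. Finally, set

$$\nu^2=\frac{\sigma^2}{c_2},\qquad \lambda_n(t)=\nu\sqrt{\frac{2t\ln n}{n}},\qquad \mathcal R_n=K_*\,M^{a_2}\,C_1^{a_3}\,\lambda_n(\gamma)^{a_1}.$$

### 3.2. Lower bound: when $g$ is known

**Theorem 3.1.** *Assume (S). Let $\xi_1\sim\mathcal N(0,\sigma^2)$, and let $g$ be a known continuous density with $\min g=c_2$. Then*

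$$\liminf_{n\to\infty}\ \mathcal R_n^{-1}\inf_{\hat v}\sup_{f\in\mathcal F}\mathbb E\big(\|\hat v-f^{(m)}\|_q^q\big)\ge1,$$

*where the infimum is over all estimators.*

The proof uses only functions in $C_c^\infty(0,1)$, so the bound also holds under the boundary conditions of Chesneau (2014). For $q=2$, (S) implies $a_1/2<2s/(2s+2m+1)$. Hence no estimator extends the rate of his Theorem 3.2 to this zone.

### 3.3. Wavelet estimators: when $g$ is unknown

Put

$$\varepsilon_n=\sqrt{\ln n/n},\qquad h_n=\varepsilon_n^{1/\mu_*},\qquad \ell_n=\ln\ln n,\qquad\delta_n=1/\ell_n.$$

For $n$ large, let $H=2^{-j_0}$, $w=2^{-j_1}$ and $2^{-j_2}$ be the largest powers of two not exceeding $\ell_nh_n$, $h_n/\ell_n$ and $n^{-3/5}$ respectively. Set $R=H/w$.

**Block thresholding estimator.** Clip each $Y_i$ to $[-n^{3/10},n^{3/10}]$. On each bin of $\mathcal D_{j_2}$, let $\tilde f$ be the mean of the clipped responses, or $0$ if the bin is empty. The coarse levels are treated by hard thresholding:

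$$\hat f_c=P_0\tilde f+\sum_{j<j_0}\sum_{B\in\mathcal D_j}\Delta_B\tilde f\ \mathbf 1_{\{\|\Delta_B\tilde f\|_2>2\lambda_n(4q)\}}.$$

A *window* is an interval $I=[kw,kw+H]\subseteq[0,1]$ with $k$ an integer. Its statistic is

$$T_I=\|P_{j_1}\tilde f-\Pi_I\tilde f\|_{2,I}.$$

Given $t>0$, we *select* the two end windows $[0,H]$ and $[1-H,1]$, and every window with $T_I>(1+\delta_n)\lambda_n(t)$. With $A$ the union of the selected windows, define

$$\hat v_t=(P_{j_1}\tilde f)^{(m)}\,\mathbf 1_A+\hat f_c^{(m)}\,\mathbf 1_{A^c}.\tag{3.2}$$

Overlapping blocks were used by Cai and Silverman (2001). Ours also span a slowly growing number of levels. A bump of width about $h_n$ is therefore detected through its whole $\mathbb L^2$ norm, whatever its shape and position. Truncation as a way to handle finite variance follows Delyon and Juditsky (1996) and Chesneau (2014).

**Theorem 3.2.** *Assume (S). Then*

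$$\limsup_{n\to\infty}\ \mathcal R_n^{-1}\sup\mathbb E\big(\|\hat v_\gamma-f^{(m)}\|_q^q\big)\le1,$$

*where the supremum is over $f\in\mathcal F$ and all designs and noise laws satisfying (K3).*

Thus the minimax risk is $(1+o(1))\mathcal R_n$. Not knowing $g$ costs nothing, even in the constant, and $g$ need not be smooth or bounded above. For $q=2$, this rate is faster by a power of $n$ than those of Chesneau (2014, Theorems 3.1 and 3.3) wherever both results apply.

**Adaptive estimator.** In Case I we have $D=m$, and $h_n$ does not depend on $(s,p)$. Only $\gamma$ remains to be chosen. We use a false discovery rule in the spirit of Abramovich *et al.* (2006).

Let $N(t)$ be the number of windows with $T_I>(1+\delta_n)\lambda_n(t)$. Let $\hat\gamma$ be the smallest $t\in\{\delta_n,2\delta_n,\dots\}\cap(0,1]$ such that

$$N(t)\ge n^{\delta_n-t}/w,$$

with $\hat\gamma=1$ if there is none.

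**Theorem 3.3.** *Assume (S).*

*(a) In Case I, the conclusion of Theorem 3.2 holds for $\hat v_{\hat\gamma}$. This estimator depends only on $m$, $q$ and $\nu$.*

*(b) In Case II, take the design and noise of Theorem 3.1. Suppose that an estimator $\hat v$ has risk $O(n^{-\kappa}\mathcal R_n)$ at $f=0$, for some $\kappa>0$. Then*

$$\liminf_{n\to\infty}\ \mathcal R_n^{-1}\sup_{f\in\mathcal F}\mathbb E\big(\|\hat v-f^{(m)}\|_q^q\big)\ge(1+\kappa/\gamma)^{a_1/2}.$$

Every class $\mathcal F$ contains $0$. So no estimator attains the exact constant on two classes of Case II with different rates. The mechanism behind (b) is that of Lepski (1990) and Brown and Low (1996).

**Remark 3.1.** The least favorable functions consist of rescaled near-extremals of (3.1), placed at random just below the detection threshold. There is one such bump in Case II, and there are polynomially many in Case I. In Case I they can sit on a plateau of $f^{(m)}$ whose seminorm is arbitrarily small. This is why (3.1) involves half the oscillation of $u^{(m)}$ rather than its sup-norm.

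**Conclusion and perspective.** Under (S), the asymptotic minimax risk is determined by the extremal problem (3.1). We have no closed form for $K_*$. We do not treat the critical line $q(2m+1)=p(2\beta+1)$, the remaining cases with $s=1/p$, or exact constants for Besov norms with $r\ne p$.

## 4. Proofs

Constants $C$ and terms $o(\cdot)$ are uniform over $f\in\mathcal F$, over the laws allowed by (K3), and over the intervals considered. They may depend on the fixed parameters, including a number $\eta\in(0,1/4)$ that tends to zero at the end. Put

$$\theta=q(m+\tfrac12)-1,\quad \tau=\theta-p\mu,\quad \alpha=(q-p)\mu_*-\tau,\quad k_n=(h_n^\mu/\varepsilon_n)^p,\quad r_n=\varepsilon_n^{a_1}.$$

The inequality in (S) says that $\tau>0$. Direct computation gives $\alpha=\mu_*a_1>0$, $a_2\ge p$, $a_3\ge0$, $\mu_*\ge3/2$, $\mu\ge\mu_*/3$, $k_n\ge1$ and

$$k_nh_n=\varepsilon_n^{2\gamma},\qquad \mathcal R_n\asymp r_n=h_n^\alpha=h_n^{-\tau}\varepsilon_n^{q-p}=k_nh_n^{-\theta}\varepsilon_n^q.\tag{4.1}$$

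Let $L_J(u)=\omega_J(u^{(m)})$ in Case I and $L_J(u)=|u|_J$ in Case II. For a bounded interval $J$, a polynomial $P$ of degree at most $D$ and $u\in\mathcal W(J)$, we have

$$\|P^{(m)}\|_{q,J}^q\le C|J|^{-\theta}\|P\|_{2,J}^q,\tag{4.2}$$

$$\|u-\Pi_Ju\|_{2,J}\le C|J|^\mu|u|_J,\qquad\|(u-\Pi_Ju)^{(m)}\|_{p,J}\le C|J|^s|u|_J,\tag{4.3}$$

$$\|(u-\Pi_Ju)^{(k)}\|_{\infty,J}\le C|J|^{\mu_*-1/2-k}L_J(u),\qquad k\in\{0,m\}.\tag{4.4}$$

By scaling it suffices to take $J=[0,1]$. Then (4.2) is equivalence of norms in finite dimension. Inequality (4.3), and (4.4) in Case II, follow from (A1) and (A2) of the Appendix. In Case I, (4.4) follows from Taylor's formula. Interpolating between $\mathbb L^p$ and $\mathbb L^\infty$ gives

$$\|(u-\Pi_Ju)^{(m)}\|_{q,J}^q\le C|J|^\alpha|u|_J^pL_J(u)^{q-p}.\tag{4.5}$$

**Lemma 4.1.** *Let $I$ be a bounded interval, $u\in\mathcal W(I)$ and $t=2^{-k}|I|$. For $y\in\{2t,4t,\dots,|I|\}$, let $e(y)$ be the maximum of $\|u-\Pi_Ju\|_{2,J}$ over the regular partition of $I$ into intervals $J$ of length $y$. Then*

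$$\|(u-\Pi_Iu)^{(m)}\|_{q,I}\le C|u|_I^{p/q}\Big(\sum_y\big(y^{-\tau}e(y)^{q-p}\big)^{1/q}+\big(t^\alpha L_I(u)^{q-p}\big)^{1/q}\Big).$$

*Moreover, $K_*<\infty$.*

**Proof.** Write $u-\Pi_Iu$ as the sum of the differences between the piecewise projections at meshes $y/2$ and $y$, plus the remainder at mesh $t$. On an interval $J$ of length $y$, the difference has $\mathbb L^2$ norm at most $\|u-\Pi_Ju\|_{2,J}$. By (4.2), (4.3) and (2.1), the $q$-th power of the $\mathbb L^q(I)$ norm of its $m$-th derivative is at most

$$Cy^{-\theta}e(y)^{q-p}y^{p\mu}|u|_I^p.$$

The remainder is bounded by (4.5) and (2.1). The triangle inequality gives the first claim.

Now let $u\in C_c^\infty(\mathbb R)$ be nonzero. Fix $t$, take $I\supseteq\operatorname{supp}u$ and let $k\to\infty$. We have $e(y)\le\|u\|_2$, and $\|(\Pi_Iu)^{(m)}\|_{q,I}\to0$ by (4.2). Therefore

$$\|u^{(m)}\|_q^q\le C|u|_{\mathbb R}^p\big(t^{-\tau}\|u\|_2^{q-p}+t^\alpha L_{\mathbb R}(u)^{q-p}\big).$$

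The choice $t=(\|u\|_2/L_{\mathbb R}(u))^{1/\mu_*}$ gives (3.1) with a finite constant. □

For an interval $I$, let $I'$ be the concentric interval of length $(1-2\eta)|I|$. The next lemma localizes (3.1) with almost no loss.

**Lemma 4.2.** *There is $\rho>0$ with the following property. Let $u\in\mathcal W(I)$ satisfy $\|u\|_{2,I}\le\rho|I|^\mu|u|_I$, and let $L>0$. In Case I, suppose also that $\omega_I(u^{(m)})\le L$ and $\|u\|_{2,I}\le\rho|I|^{m+1/2}L$. Then*

$$\|u^{(m)}\|_{q,I'}^q\le(1+\eta)^qK_*\|u\|_{2,I}^{a_1}|u|_I^{a_2}L^{a_3}.$$

**Proof.** The statement is invariant under dilation, with $L$ rescaled like $u^{(m)}$. So take $I=[0,1]$. Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $I'$. Mollification increases none of the factors on the right of (3.1), so (3.1) applies to $\chi u$. Clearly $\|\chi u\|_2\le\|u\|_{2,I}$.

We claim that

$$|\chi u|_{\mathbb R}\le|u|_I+C\|u\|_{W^{D,p}(I)}.$$

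For integer $\beta$, this follows from Leibniz's rule. Otherwise put $v=u^{(D)}$, extended by zero. Then $(\chi u)^{(D)}-\chi v$ has $W^{1,p}(\mathbb R)$ norm at most $C\|u\|_{W^{D,p}(I)}$, so (A2) controls its contribution. Also,

$$|\chi v(x)-\chi v(y)|\le\mathbf 1_{\{x,y\in I\}}|v(x)-v(y)|+(|v(x)|+|v(y)|)\,|\chi(x)-\chi(y)|,$$

and $\int|\chi(x)-\chi(y)|^p|x-y|^{-1-(\beta-D)p}dx$ is bounded in $y$. Minkowski's inequality proves the claim. By (A3), it follows that $|\chi u|_{\mathbb R}\le(1+\eta)|u|_I$ when $\rho$ is small.

In Case I, put $Q=\|u\|_{C^{m-1}(I)}$. The mean of $u^{(m)}$ on $I$ has modulus at most $2Q$. The values of $\chi u^{(m)}$ lie in the convex hull of $0$ and the values of $u^{(m)}$. Leibniz's rule then gives

$$\omega_{\mathbb R}((\chi u)^{(m)})\le L+CQ.$$

Moreover $\|u^{(m)}\|_{\infty,I}\le2L+2Q$, so (A3) gives $Q\le\epsilon L+C_\epsilon\|u\|_{2,I}$ for every $\epsilon>0$. Hence $\omega_{\mathbb R}((\chi u)^{(m)})\le(1+\eta)L$ when $\rho$ is small. Since $a_2+a_3\le q$, the lemma follows. □

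Let $\Omega_n$ be the event that every bin $B\in\mathcal D_{j_2}$ contains $n_B\ge(1-n^{-1/10})c_2n|B|$ design points. Chernoff's bound gives $\mathbb P(\Omega_n^c)\le2n\exp(-c_2n^{1/5}/4)$.

Let $\Psi(y)$ be the mean of $\xi_1+y$ after clipping, and put $W=\tilde f-f-\Psi(0)$. The constant $\Psi(0)$ does not affect (3.2), because $m\ge1$.

**Lemma 4.3.** *Let $S$ be the orthogonal projection onto a fixed subspace of the range of $P_{j_1}$, of dimension at most $(D+1)R$. Conditionally on any design in $\Omega_n$,*

$$\mathbb P\big(\|SW\|_2>\lambda_n(t)\big)\le e^{C\ell_n^3}\,n^{-t},\qquad0\le t\le4q.$$

**Proof.** By (K1) and (K2), $|f|$ and $|f'|$ are at most $C_1$. For $|y|\le C_1$, Chebyshev's inequality gives

$$|\Psi(y)-\Psi(0)-y|\le C_1\,\mathbb P(|\xi_1|\ge n^{3/10}-C_1)\le Cn^{-3/5}.$$

Hence $\|W-Z\|_\infty\le Cn^{-3/5}$, where $Z$ is the function of bin means of the conditionally centered clipped responses $\zeta_i$. Given the design, the $\zeta_i$ are independent and bounded by $2n^{3/10}$. Their variances are at most $\sigma^2$, since clipping is $1$-Lipschitz.

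Let $\varphi$ be a unit vector in the range of $S$. Then $\|\varphi\|_\infty\le Cw^{-1/2}\le Cn^{1/6}$, and

$$\langle Z,\varphi\rangle=\sum_B\frac{\int_B\varphi}{n_B}\sum_{X_i\in B}\zeta_i.$$

By the Cauchy–Schwarz inequality, this sum has variance at most $\nu^2/(n(1-n^{-1/10}))$. Each of its terms is at most $Cn^{-1/2-1/30}$ in modulus. Bernstein's inequality gives, uniformly in $t\le4q$,

$$\mathbb P\big(\langle W,\varphi\rangle>(1-1/\ln n)\lambda_n(t)\big)\le Cn^{-t}.$$

Take a union bound over a $(1/\ln n)$-net of the unit sphere. Since $R\asymp\ell_n^2$, the net can be chosen with at most $(3\ln n)^{(D+1)R}\le e^{C\ell_n^3}$ points. □

**Proof of Theorem 3.1.** We carry a parameter $\kappa\ge0$ for later use. For this theorem, $\kappa=0$.

*The bump.* Fix a nonzero $u\in C_c^\infty(\mathbb R)$ for which the left side of (3.1) is at least $1-\eta$ times the right side. Choose $b_n,t_n>0$ so that $u_n=b_nu(\cdot/t_n)$ satisfies

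$$\|u_n\|_2^2=(1-\eta)\lambda_n(\gamma+\kappa)^2,$$

together with $\omega_{\mathbb R}(u_n^{(m)})=C_1$ in Case I and $|u_n|_{\mathbb R}=M$ in Case II. Then $t_n\asymp h_n$ and $\|u_n\|_\infty\to0$.

Let $K_n=\lfloor((1-2\eta)M/|u_n|_{\mathbb R})^p\rfloor$ in Case I and $K_n=1$ in Case II. Then $K_n\asymp k_n$, which tends to infinity in Case I. With $V_n=\|u_n^{(m)}\|_q$, we obtain

$$K_nV_n^q\ge(1+o(1))(1-\eta)^{1+a_1/2}(1-2\eta)^p(1+\kappa/\gamma)^{a_1/2}\,\mathcal R_n.\tag{4.6}$$

*The baseline.* Choose an open interval $U_0\subset(0,1)$ on which $g\le(1+\eta)c_2$. In Case II, set $f_0=0$ and $U=U_0$.

In Case I, the range of $u_n^{(m)}$ is $[-z-C_1,-z+C_1]$, where $z$ does not depend on $n$ and $|z|\le C_1$. With $\chi$ as in Lemma 4.2, the function $\sum_{i=0}^m(-1)^i\binom mi\chi(\cdot-i)$ is the $m$-th derivative of a function in $C_c^\infty(\mathbb R)$. Dividing by a coefficient of largest modulus gives $\phi\in C_c^\infty(\mathbb R)$ with $|\phi^{(m)}|\le1$ everywhere and $\phi^{(m)}=1$ on an interval.

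Set $f_0=z\,y^m\phi((\cdot-x_0)/y)$ with $x_0\in U_0$. Its seminorm is $O(y^{1/p-s})$. So, for a small fixed $y$, it is supported in $U_0$ and $|f_0|_{\mathbb R}\le\eta M$. Moreover $|f_0^{(m)}|\le C_1$, and $f_0^{(m)}=z$ on an interval $U\subset U_0$.

*The prior.* Split $U$ into $K_n$ equal segments. In the middle half of each segment, fix $N\asymp1/(K_nh_n)=n^{\gamma+o(1)}$ translates of $u_n$ with disjoint supports. Let $f$ be $f_0$ plus one translate per segment, chosen uniformly and independently.

We check that $f\in\mathcal F$ for large $n$. In Case II, $|f|_{[0,1]}\le M$. If $s>1/p$, then $\|u_n^{(m)}\|_\infty=O(h_n^{s-1/p})\to0$. If $s=p=1$, then $\|u_n^{(m)}\|_\infty\le M/2\le C_1$.

In Case I, $|f^{(m)}|\le C_1$ by the choice of $z$. In the double integral defining $|f-f_0|_{\mathbb R}^p$, the integrand is additive over the bumps, except at pairs of points lying in two different supports. Such points are at distance at least $|U|/(2K_n)$. By (4.1), they contribute at most

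$$CK_nh_nK_n^{sp}=O((K_nh_n)^{sp})=o(1).$$

Hence $|f|_{\mathbb R}\le\eta M+(1-2\eta)M+o(1)\le M$.

*The risk.* Fix a segment $J$ and the choices in the other segments. Let $u_{n,1},\dots,u_{n,N}$ be the translates in $J$, and $\mathbb P_1,\dots,\mathbb P_N$ the corresponding laws of the data. Let $\mathbb P_0$ be the law with no bump in $J$. Under $\mathbb P_l$,

$$\ln\frac{d\mathbb P_l}{d\mathbb P_0}=\sum_{i=1}^n\left(\frac{u_{n,l}(X_i)\xi_i}{\sigma^2}+\frac{u_{n,l}(X_i)^2}{2\sigma^2}\right).$$

This variable has mean at most $(1-\eta^2)(\gamma+\kappa)\ln n$ and variance $O(\ln n)$. By Chebyshev's inequality, for any events $E_l$,

$$\frac1N\sum_l\mathbb P_l(E_l)\le o(1)+\frac{n^{(1-\eta^2/2)(\gamma+\kappa)}}{N}\sum_l\mathbb P_0(E_l).\tag{4.7}$$

For an estimator $\hat v$, take

$$E_l=\big\{\|\hat v-f_0^{(m)}-u_{n,l}^{(m)}\|_{q,J}\le(1-\eta)V_n\big\}.$$

On $E_l$, the $\mathbb L^q$ norm of $\hat v-f_0^{(m)}$ is at least $\eta V_n$ on the support of $u_{n,l}$, and at most $2V_n$ on $J$. So at most $(2/\eta)^q$ of these events occur together. For $\kappa=0$, the right side of (4.7) therefore tends to zero, uniformly in $\hat v$, in $J$ and in the other choices.

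Summing over the segments, the prior average of the risk is at least $(1-o(1))(1-\eta)^qK_nV_n^q$. Use (4.6) and let $\eta\to0$. □

**Proof of Theorem 3.2.** For a window $I$, put

$$u_I=f-\Pi_If\ \text{ on }I,\qquad Z_I=\|P_{j_1}W\|_{2,I}.$$

The windows form $R$ families of non-overlapping intervals. Hence

$$\sum_I|f|_I^p\le RM^p.\tag{4.8}$$

Let $G$ be the event that $\|P_0W\|_2$, all the $\|\Delta_BW\|_2$ at levels $j<j_0$, and all the $Z_I$ are at most $\lambda_n(4q)$. Lemma 4.3 gives $\mathbb P((\Omega_n\cap G)^c)\le n^{1-4q}$ for large $n$. We always have $\|\hat v_t\|_\infty\le Cw^{-m}n^{3/10}\le Cn$. So this event contributes $o(r_n)$ to the risk.

From now on we condition on a design in $\Omega_n$ and work on $G$. Integrating the bound of Lemma 4.3 gives

$$\mathbb E(Z_I^q\mathbf 1_G)\le C(\ell_n^3/n)^{q/2}=o(\varepsilon_n^q).\tag{4.9}$$

*Step 1: the coarse levels.* On $G$, the thresholded term attached to $B\in\mathcal D_j$ differs from $\Delta_Bf$ by at most $C\min(\|\Delta_Bf\|_2,\varepsilon_n)$ in $\mathbb L^2$. By (4.3), $\|\Delta_Bf\|_2\le C2^{-j\mu}|f|_B$. By (4.2) and (2.1), the $q$-th power of the error on the $m$-th derivative at level $j$ is at most $C2^{j\tau}\varepsilon_n^{q-p}$. Summing the norms over $j<j_0$ and using (4.1),

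$$\|(\hat f_c-P_{j_0}f)^{(m)}\|_q^q\le C(\varepsilon_n^q+H^{-\tau}\varepsilon_n^{q-p})=o(r_n).\tag{4.10}$$

*Step 2: the selected windows.* By (4.5) and (4.2),

$$\|\hat v_\gamma-f^{(m)}\|_{q,A}^q\le Cw^\alpha+CRw^{-\theta}\sum_{I\text{ selected}}Z_I^q,\tag{4.11}$$

and $w^\alpha=o(r_n)$.

Call a window *strong* if it is an end window or if $\|u_I\|_{2,I}>\delta_n^2\nu\varepsilon_n$. Call it *weak* otherwise. By (4.3) and (4.8), there are at most $\ell_n^Ck_n$ strong windows. By (4.9) and (4.1), their expected contribution to (4.11) is at most $\ell_n^C(\ln n)^{-q/2}r_n=o(r_n)$.

For a weak window and $t\in[\delta_n,1]$, we have $T_I\le\delta_n\lambda_n(t)/2+Z_I$. Lemma 4.3 gives

$$\mathbb P\big(T_I>(1+\delta_n)\lambda_n(t)\big)\le e^{C\ell_n^3}n^{-(1+\delta_n)t}.\tag{4.12}$$

There are at most $1/w$ windows, and $Z_I\le C\varepsilon_n$ on $G$. Also $n^{-\gamma}\le k_nh_n$. So the weak windows contribute at most $e^{C\ell_n^3}n^{-\gamma\delta_n}r_n=o(r_n)$ in expectation.

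*Step 3: one unselected window.* By (4.4),

$$\|f-P_{j_1}f\|_{2,I}\le CH^{1/2}w^{\mu_*-1/2}\le C\ell_n^{1-\mu_*}\varepsilon_n=o(\varepsilon_n).$$

For an unselected window, it follows that

$$\|u_I\|_{2,I}\le T_I+Z_I+o(\varepsilon_n)\le(1+o(1))\lambda_n(\gamma)+Z_I.\tag{4.13}$$

In particular, $\|u_I\|_{2,I}\le C\varepsilon_n$. We show that this last bound implies

$$\|u_I^{(m)}\|_{q,I'}^q\le\Big((1+\eta)^qK_*M^{a_2-p}C_1^{a_3}\|u_I\|_{2,I}^{a_1}+o(r_n)\Big)|f|_I^p.\tag{4.14}$$

Note that $|u_I|_I=|f|_I\le M$. In Case I we have $D=m$, so $\omega_I(u_I^{(m)})\le C_1$; also $\varepsilon_n=o(H^{m+1/2})$. Hence, if $\|u_I\|_{2,I}\le\rho H^\mu|f|_I$, Lemma 4.2 with $L=C_1$ gives (4.14).

Otherwise $|f|_I\le C\varepsilon_nH^{-\mu}$, and we apply Lemma 4.1 to $f$ on $I$. By (4.3), $e(y)\le C\varepsilon_n(y/H)^\mu$. Since $(q-p)\mu\ge\tau/3$,

$$e(y)^{q-p}\le C\varepsilon_n^{q-p}(y/H)^{\tau/3}.$$

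Taking $t\asymp\ell_n^{-1/4}h_n$ in that lemma gives

$$\|u_I^{(m)}\|_{q,I}^q\le C\big(t^{-\tau}(t/H)^{\tau/3}\varepsilon_n^{q-p}+t^\alpha\big)|f|_I^p\le C\big(\ell_n^{-\tau/6}+\ell_n^{-\alpha/4}\big)r_n|f|_I^p.$$

This proves (4.14).

*Step 4: summation.* A point outside $A$ lies in $(H,1-H)$. For large $n$, it belongs to $I'$ for at least $(1-3\eta)R$ windows $I$, all unselected. Therefore

$$\|(f-P_{j_0}f)^{(m)}\|_{q,A^c}^q\le\frac1{(1-3\eta)R}\sum_{I\text{ unselected}}\|(f-P_{j_0}f)^{(m)}\|_{q,I'\setminus A}^q.$$

Suppose that $B\in\mathcal D_{j_0}$ meets $I'\setminus A$. Then $B$ is itself an unselected window, and $|I\cap B|\ge\eta H$. On $I\cap B$ we have $f-P_{j_0}f=u_I+(u_B-u_I)$, where $u_B-u_I$ is a polynomial. By (4.2), (4.3) and (4.13),

$$\|(u_B-u_I)^{(m)}\|_{q,I\cap B}^q\le CH^{-\tau}\varepsilon_n^{q-p}(|f|_I^p+|f|_B^p).$$

The sum of these bounds over all overlapping pairs $(I,B)$ is $o(Rr_n)$. Now use (4.10) and the inequality $(x+y)^q\le(1+\eta)x^q+Cy^q$ to get

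$$\|\hat v_\gamma-f^{(m)}\|_{q,A^c}^q\le\frac{(1+\eta)^2}{(1-3\eta)R}\sum_{I\text{ unselected}}\|u_I^{(m)}\|_{q,I'}^q+o(r_n).\tag{4.15}$$

Insert (4.14) and (4.13). Since $a_1<q$, (4.9) and the inequalities of Jensen and Minkowski give

$$\mathbb E\Big(\big((1+o(1))\lambda_n(\gamma)+Z_I\big)^{a_1}\mathbf 1_G\Big)\le(1+o(1))\lambda_n(\gamma)^{a_1}.$$

Together with (4.8) and Step 2, this bounds the risk by

$$\frac{(1+\eta)^{q+2}}{1-3\eta}\,\mathcal R_n+o(r_n).$$

Letting $\eta\to0$ completes the proof. □

**Proof of Theorem 3.3.** (a) Keep the notation and the conditioning of the previous proof. We first show that $\hat\gamma\ge\gamma$ outside a negligible event.

Let $t<\gamma$ be a grid point. For large $n$, the number of strong windows is at most $\ell_n^Ck_n<n^{\delta_n-t}/(2w)$. So $N(t)\ge n^{\delta_n-t}/w$ forces one of the $R$ non-overlapping families to contain at least

$$y=n^{\delta_n-t}/(2Rw)$$

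weak windows that are counted in $N(t)$.

Within a family, the $T_I$ depend on disjoint sets of bins and are conditionally independent. By (4.12), the expected count is at most $e^{C\ell_n^3}n^{-t}/w\le y/(2e)$. Chernoff's inequality bounds the probability of reaching $y$ by $2^{-y}$. Since $\gamma<1/(2m+1)$, $y$ exceeds a fixed positive power of $n$. A union bound over the families and grid points shows that $\{\hat\gamma<\gamma\}$ contributes $o(r_n)$ to the risk.

Now suppose $\hat\gamma\ge\gamma$. Every selected window is also selected at $t=\gamma$, so Step 2 still applies. Since $\hat\gamma\le1$, every unselected window satisfies $\|u_I\|_{2,I}\le C\varepsilon_n$ on $G$. Hence (4.14) and (4.15) remain valid for $\hat v_{\hat\gamma}$.

Let $t_1$ be the grid point in $[\gamma+2\delta_n,\gamma+3\delta_n)$. Windows with $T_I\le(1+\delta_n)\lambda_n(t_1)$ satisfy (4.13) and are treated as before. Other unselected windows exist only if $\hat\gamma>t_1$. In that case their number is at most $N(t_1)<n^{-\gamma-\delta_n}/w$. By (4.4), each has $\|u_I^{(m)}\|_{q,I}^q\le CH$. Their contribution to (4.15) is at most $Cn^{-\gamma-\delta_n}$. This is $o(r_n)$, because $r_n=(\ln n/n)^\gamma$ in Case I.

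(b) Use the construction in the proof of Theorem 3.1 with the given $\kappa$. Here $K_n=1$, $V_n^q\asymp r_n$, and $\mathbb P_0$ is the law under $f=0$. The supports of the $u_{n,l}$ are disjoint, so

$$\sum_l\mathbb P_0(E_l)\le\frac{\mathbb E_0(\|\hat v\|_q^q)}{(\eta V_n)^q}=O(n^{-\kappa}).$$

The right side of (4.7) again tends to zero. The claim follows from (4.6) as $\eta\to0$. □

## Appendix

We use the following classical facts. Spaces are on $[0,1]$ unless stated otherwise. See Dupont and Scott (1980) for (A1), and Adams and Fournier (2003) and Di Nezza *et al.* (2012) for the embeddings.

**(A1)** For $u\in W^{\beta,p}$, we have $\inf_{\deg P\le D}\|u-P\|_{W^{\beta,p}}\le C|u|_{[0,1]}$.

**(A2)** The space $W^{t,p}$ embeds continuously in $\mathbb L^\infty$ if $t>1/p$ or $t=p=1$. For $0<t<1$, $W^{1,p}(\mathbb R)$ embeds continuously in $W^{t,p}(\mathbb R)$.

**(A3)** The embeddings $W^{\beta,p}\subset W^{D,p}$ and $W^{m,\infty}\subset C^{m-1}$ are compact. By Ehrling's lemma, for every $\epsilon>0$ there is $C_\epsilon$ such that

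$$\|u\|_{W^{D,p}}\le\epsilon|u|_{[0,1]}+C_\epsilon\|u\|_2,\qquad\|u\|_{C^{m-1}}\le\epsilon\|u^{(m)}\|_\infty+C_\epsilon\|u\|_2.$$
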